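\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\osc}{osc}

\title{Minimax Optimality of Wasserstein Projection\\ via the Privacy Blanket}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit locally private sampling with the Wasserstein distance as the loss.
Takakura, Liew and Hasegawa proved that, on a finite space, projecting the input onto a suitable polytope is minimax optimal.
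Their proof computes the worst-case cost of every projection mechanism and then minimizes the resulting function.
We give a proof of a few lines that computes no cost: an optimal mechanism exists by compactness, and the infimum of its output distributions specifies the polytope.
The argument extends to every compact metric space.
We also give short, complete proofs of their formula for the minimax value and of their convergence guarantee.
\end{abstract}

\section{Introduction}

Local differential privacy (LDP) limits what a released message can reveal about its sender's data.
In \emph{private sampling}~\citep{husain,park}, the data is a probability distribution and the message is one sample.
The aim is to keep the law of that sample close to the input distribution.

\citet{tlh} measure closeness by the Wasserstein distance.
Their Wasserstein Projection Mechanism (WPM) samples from the nearest distribution that lies between two fixed multiples of a \emph{base measure}.
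Their main theorem says that, on a finite metric space, some base measure makes WPM minimax optimal among all private mechanisms.
To prove it, they show that every private mechanism is dominated by a WPM, using Radon--Nikodym derivatives and their upper and lower essential envelopes.
They then show that a best base measure exists, which takes three more steps:
\begin{itemize}
\item \emph{Dirac Reduction}: the worst input of a WPM is a point mass.
\item \emph{Knapsack Computation}: the cost at a point mass is the value of a fractional knapsack problem.
\item \emph{Dependence on the Base Measure}: this value is convex in the base measure, and the worst-case value is minimized over a compact set.
\end{itemize}

The theorem needs none of these three steps.
They arise because the cost depends on the base measure through an inner optimization.
As a function of the \emph{mechanism}, the cost is just a supremum of continuous functions.
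We therefore choose a best mechanism first and read off its base measure afterwards.

This paper contains three proofs:
\begin{itemize}
\item We prove the main theorem (Theorem~\ref{thm:minimax}) from Tychonoff's theorem and the definition of LDP. The same argument removes the finiteness assumption.
\item We derive the explicit minimax value (Theorem~\ref{thm:value}) from one termwise inequality, which gives the closed form, convexity and attainment together.
\item We shorten the convergence proof for the entropic algorithm (Theorem~\ref{thm:conv}), and remove a factor of $2$ from the bound.
\end{itemize}
No result of \citet{tlh} is assumed.

\subsection{Related Work}

\paragraph{Optimal Private Samplers}
The closest work is \citet{tlh}, to whom the three theorems and Proposition~\ref{prop:uniform} are due. We know of no other proof of their main theorem.
Projection samplers originate with \citet{husain}.
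For $f$-divergences, \citet{park} bound the cost of a projection by that of an explicit mechanism with values in the same polytope. We use the same comparison, with a mechanism supplied by compactness.
\citet{zamanlooy} use a reduction to point masses for linear samplers, and \citet{lee} study the release of several samples. Both works concern $f$-divergences.

\paragraph{Origins of the Tools}
The infimum of the output distributions of a local randomizer is, up to normalization, the \emph{privacy blanket} of \citet{balle}, introduced for the shuffle model.
Obtaining minimax rules from compactness of the space of rules is classical in decision theory~\citep{wald,lecam}.
Our proof of Theorem~\ref{thm:minimax} combines these two ideas.
The termwise inequality in the proof of Theorem~\ref{thm:value} is the argument of \citet{np}. It is weak duality for a linear program whose dual \citet{tlh} derive separately to compute subgradients.
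The analysis of matrix scaling in Hilbert's metric goes back to \citet{fl}.

\subsection{Notation}
Fix $\eps>0$ and $1\le p<\infty$, and put $\alpha=e^{-\eps/2}$ and $\beta=e^{\eps/2}$.
We write $[k]=\{1,\dots,k\}$ and $z_+=\max\{z,0\}$.
The set of Borel probability measures on $\X$ is $\Pc(\X)$, and $\delta_x$ is the point mass at $x$.
Inequalities between measures hold on every Borel set.
Quotients and logarithms of vectors are taken coordinatewise, and $\osc(z)=\max_j z_j-\min_j z_j$.

\section{Preliminaries}

\subsection{Private Sampling with Wasserstein Loss}
Except in Proposition~\ref{prop:compact} and its proof, the input space is $\X=[k]$ with a metric $d$, and the output space is a nonempty subset $\V=[k_v]$.
A \emph{mechanism} is any map $\M:\Pc(\X)\to\Pc(\V)$.

\begin{definition}[LDP]
A mechanism is $\eps$-LDP if $\M[\mu]\le e^\eps\M[\mu']$ for all $\mu,\mu'\in\Pc(\X)$.
\end{definition}

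Let $W_p(\nu,\mu)^p$ be the least value of $\int d^p\,\mathrm{d}\pi$ over couplings $\pi$ of $\mu$ and $\nu$.
The metric $W_p$ is continuous on the simplex, because $W_p(\nu,\nu')\le\operatorname{diam}(\X)\|\nu-\nu'\|_1^{1/p}$.
The worst-case cost of a mechanism is
\[
U[\M]=\sup_{\mu\in\Pc(\X)}W_p(\M[\mu],\mu).
\]

\subsection{Wasserstein Projection Mechanism}
A \emph{base measure} is a measure $m$ on $\V$ with $\alpha m(\V)\le1\le\beta m(\V)$. Its \emph{LDP polytope} is
\[
Q_{m,\eps}=\{\nu\in\Pc(\V):\alpha m\le\nu\le\beta m\}.
\]
This set is convex and compact, and it contains $m/m(\V)$.

\begin{definition}[WPM]
For each $\mu$, let $\M_{m,\eps}[\mu]$ be any minimizer of $W_p(\cdot,\mu)$ over $Q_{m,\eps}$.
\end{definition}

This mechanism is $\eps$-LDP, since any $\nu,\nu'\in Q_{m,\eps}$ satisfy $\nu\le\beta m\le e^\eps\nu'$.

\section{Proposed Proof: Optimizing the Mechanism First}

\subsection{The Base Measure of a Mechanism}
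Rescaling the privacy blanket of a mechanism gives a base measure whose polytope contains all of its outputs.

\begin{proposition}[Uniform Optimality]\label{prop:uniform}
For every $\eps$-LDP mechanism $\M$ there is a base measure $m$ such that, for all $\mu\in\Pc(\X)$,
\[
\M[\mu]\in Q_{m,\eps}
\qquad\text{and hence}\qquad
W_p(\M_{m,\eps}[\mu],\mu)\le W_p(\M[\mu],\mu).
\]
\end{proposition}
Appendix~\ref{app:uniform} checks that $m_j=\beta\inf_\mu\M[\mu]_j$ works.

\subsection{Minimax Optimality and the Minimax Value}
We can now state the main theorem.

\begin{theorem}[Minimax Optimality]\label{thm:minimax}
Some base measure $m^*$ satisfies $U[\M_{m^*,\eps}]\le U[\M]$ for every $\eps$-LDP mechanism $\M$.
\end{theorem}
The proof is in Appendix~\ref{app:minimax}.
Private mechanisms form a compact set under pointwise convergence, and $U$ is lower semicontinuous on it.
We apply Proposition~\ref{prop:uniform} to a minimizer.

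To compute an optimal base measure, one also wants a formula.
Put $C_{ij}=d(i,j)^p$ for $i\in[k]$ and $j\in[k_v]$, and define
\begin{align*}
L_i(m,t)&=t+\sum_j\bigl(\alpha(C_{ij}-t)_+-\beta(t-C_{ij})_+\bigr)m_j,\\
\tau_i(m)&=\min\Bigl\{t\in\{C_{i1},\dots,C_{ik_v}\}:\ \beta\sum_{j:\,C_{ij}\le t}m_j+\alpha\sum_{j:\,C_{ij}>t}m_j\ge1\Bigr\}.
\end{align*}
The last set is nonempty because $\beta m(\V)\ge1$.\footnote{\citet{tlh} do not restrict the range of $t$. If $\alpha m(\V)<1$, the restriction changes nothing. If $\alpha m(\V)=1$, every real $t$ qualifies and a convention is needed; all $t\le\min_jC_{ij}$ then give the same value of $L_i(m,t)$.}

\begin{theorem}[Convex Reformulation]\label{thm:value}
Let $\phi_i(m)=L_i(m,\tau_i(m))$ and $f(m)=\max_i\phi_i(m)$.
On the set of base measures, $f$ is convex and attains its minimum.
For every minimizer $m^*$ and every $\eps$-LDP mechanism $\M$,
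\[
U[\M]\ge f(m^*)^{1/p}=U[\M_{m^*,\eps}].
\]
\end{theorem}
Appendix~\ref{app:value} gives the proof, which shows that $f$ is the maximum of the $kk_v$ affine functions $m\mapsto L_i(m,C_{il})$.
It does not use Theorem~\ref{thm:minimax}, so it also proves that theorem with only finite-dimensional compactness.

\paragraph{Extension to compact spaces}
The proof of Theorem~\ref{thm:minimax} never evaluates a transport cost, and it carries over to infinite spaces.

\begin{proposition}\label{prop:compact}
Let $\X$ be a compact metric space and $\V\subseteq\X$ a nonempty Borel set.
Then WPM is well defined and Proposition~\ref{prop:uniform} holds.
If $\V$ is closed, Theorem~\ref{thm:minimax} also holds.
\end{proposition}
The details are in Appendix~\ref{app:compact}.
\citet{tlh} prove uniform optimality in this generality, and the existence of an optimal base measure for finite spaces and spheres.

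\section{Convergence of the Practical Algorithm}
This section treats the remaining theorem of \citet{tlh} and is independent of the previous one.
Let $\mu\in\Pc([k])$, the base measure $m$ and a matrix $K\in\R^{k\times k_v}$ have positive entries.
In their entropic approximation of WPM, $K_{ij}$ is proportional to $e^{-C_{ij}/\lambda}$ for a parameter $\lambda>0$.
With $\KL(q\|s)=\sum_jq_j\log(q_j/s_j)$, define for positive vectors
\[
\Pi(s)=\arg\min_{q\in Q_{m,\eps}}\KL(q\|s),\qquad
S(v)=K^\top\Bigl(\frac{\mu}{Kv}\Bigr),\qquad
T(v)=\frac{\Pi(S(v))}{S(v)}.
\]
The algorithm starts from a positive $v^{(0)}$, iterates $v^{(t+1)}=T(v^{(t)})$, and returns $q^{(t)}=\Pi(S(v^{(t)}))$.

Hilbert's projective metric is $d_H(x,y)=\osc(\log(x/y))$.
For a matrix $A$ with positive entries, let $\kappa(A)$ be the least nonnegative constant such that $d_H(Ax,Ay)\le\kappa(A)d_H(x,y)$ for all positive $x,y$.
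The theorem of \citet{birkhoff} states that $\kappa(A)<1$.

\begin{theorem}[Linear Convergence]\label{thm:conv}
The map $T$ has a positive fixed point $v^*$, unique up to scaling.
With $c=\kappa(K)\kappa(K^\top)<1$ and $q^*=\Pi(S(v^*))$, we have $v^*=q^*/S(v^*)$ and
\[
d_H(v^{(t)},v^*)\le c^t\,d_H(v^{(0)},v^*),\qquad
\KL(q^{(t)}\|q^*)\le c^{t+1}d_H(v^{(0)},v^*).
\]
\end{theorem}
We prove this in Appendix~\ref{app:conv}, keeping the contraction strategy of \citet{tlh}.
They control $\Pi(s)/s$ by an analysis of three cases, and then control $\Pi(s)$ by a second lemma that loses a factor of $2$.
One observation about signs controls both maps with constant $1$.

\section{Conclusion}
Minimax optimality of WPM follows from two facts: a best private mechanism exists, and its outputs lie between its blanket and $e^\eps$ times its blanket.
Point masses and thresholds are needed only to evaluate the optimum.

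\paragraph{Limitations and Future Work}
The compactness proof is not constructive. Theorem~\ref{thm:value} supplies a construction on finite spaces, but we give none on general compact spaces.
The blanket bound also relies on pure LDP. It would be interesting to know which sets should replace the LDP polytopes under approximate privacy.

\appendix

\section{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}
\begin{proof}
Put $b_j=\inf_{\mu'}\M[\mu']_j$ and $m=\beta b$.
Taking the infimum over $\mu'$ in the definition of LDP gives, for every $\mu$,
\begin{equation}\label{eq:blanket}
\alpha m=b\le\M[\mu]\le e^\eps b=\beta m.
\end{equation}
Comparing total masses shows that $m$ is a base measure.
By \eqref{eq:blanket}, $\M[\mu]$ belongs to $Q_{m,\eps}$, the set over which $\M_{m,\eps}[\mu]$ minimizes $W_p(\cdot,\mu)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
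\begin{proof}
The set of all mechanisms is $\Pc(\V)^{\Pc(\X)}$. It is a product of compact spaces, so it is compact in the product topology by Tychonoff's theorem.
The $\eps$-LDP mechanisms are cut out by the closed conditions $\M[\mu]\le e^\eps\M[\mu']$ and include the constant maps. They therefore form a nonempty compact set.
The function $U$ is lower semicontinuous, being the supremum of the continuous functions $\M\mapsto W_p(\M[\mu],\mu)$.
Hence it has a minimizer $\M^*$ on this set.
Let $m^*$ be the base measure that Proposition~\ref{prop:uniform} assigns to $\M^*$. Then
\[
U[\M_{m^*,\eps}]\le U[\M^*]\le U[\M]
\]
for every $\eps$-LDP mechanism $\M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:value}}\label{app:value}
\begin{proof}
Fix a base measure $m$ and $i\in[k]$.
For $q\in Q_{m,\eps}$ and $t\in\R$, use $q_j\ge\alpha m_j$ where $C_{ij}>t$ and $q_j\le\beta m_j$ where $C_{ij}<t$. This gives
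\begin{equation}\label{eq:termwise}
\sum_jC_{ij}q_j=t+\sum_j(C_{ij}-t)q_j\ge L_i(m,t).
\end{equation}
Now set $r_{ij}=\beta m_j$ where $C_{ij}<\tau_i(m)$, and $r_{ij}=\alpha m_j$ where $C_{ij}>\tau_i(m)$.
Setting the remaining entries to $\beta m_j$ gives total mass at least $1$, by the definition of $\tau_i(m)$.
Setting them to $\alpha m_j$ gives total mass at most $1$, by minimality of $\tau_i(m)$, or by $\alpha m(\V)\le1$ if $\tau_i(m)=\min_jC_{ij}$.
An intermediate choice gives a vector $r_i\in Q_{m,\eps}$, and \eqref{eq:termwise} is an equality at $(q,t)=(r_i,\tau_i(m))$.
Thus, for all $t\in\R$ and $q\in Q_{m,\eps}$,
\begin{equation}\label{eq:saddle}
L_i(m,t)\ \le\ \sum_jC_{ij}r_{ij}\ =\ \phi_i(m)\ \le\ \sum_jC_{ij}q_j.
\end{equation}
Each of the three relations in \eqref{eq:saddle} proves one part of the theorem.

\emph{Convexity and attainment.}
The first inequality gives $f(m)=\max_{i,l}L_i(m,C_{il})$, a maximum of finitely many affine functions.
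So $f$ is convex and continuous, and it has a minimizer $m^*$ on the compact convex set of base measures.

\emph{Upper bound.}
Take the vectors $r_i$ for $m^*$.
For any $\mu$, the matrix $(\mu_ir_{ij})$ couples $\mu$ with $\sum_i\mu_ir_i\in Q_{m^*,\eps}$.
By the equality in \eqref{eq:saddle}, its cost is $\sum_i\mu_i\phi_i(m^*)\le f(m^*)$.
Hence $U[\M_{m^*,\eps}]^p\le f(m^*)$.

\emph{Lower bound.}
Let $\M$ be $\eps$-LDP and take $m$ from Proposition~\ref{prop:uniform}.
The last inequality in \eqref{eq:saddle} gives
\[
U[\M]^p\ge\max_iW_p(\M[\delta_i],\delta_i)^p=\max_i\sum_jC_{ij}\M[\delta_i]_j\ge f(m)\ge f(m^*).
\]
This applies in particular to $\M_{m^*,\eps}$, so the upper bound is an equality.
\end{proof}

\section{Proof of Proposition~\ref{prop:compact}}\label{app:compact}
We use three standard facts about a compact metric space $\X$.
The space $\Pc(\X)$ is weakly compact.
The metric $W_p$ induces its weak topology~\citep[Theorem~6.9]{villani}.
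Finite Borel measures satisfy $\nu\le\nu'$ exactly when $\int g\,\mathrm{d}\nu\le\int g\,\mathrm{d}\nu'$ for all continuous $g\ge0$, so this relation is weakly closed.

\begin{proof}
Regard measures on $\V$ as measures on $\X$.
The condition $\nu\le\beta m$ already forces $\nu$ to be concentrated on $\V$.
Hence $Q_{m,\eps}$ is closed in $\Pc(\X)$, and projections onto it exist.

For an $\eps$-LDP mechanism $\M$, replace the coordinatewise infimum in Appendix~\ref{app:uniform} by the usual infimum of a family of measures,
\[
b(A)=\inf\sum_{l=1}^n\M[\mu_l](A_l).
\]
The infimum runs over finite Borel partitions $A_1,\dots,A_n$ of $A$ and inputs $\mu_1,\dots,\mu_n$.
The trivial partition gives $b\le\M[\mu]$, and applying LDP on each $A_l$ gives $\M[\mu]\le e^\eps b$.
For disjoint $A$ and $A'$, joining partitions gives $b(A\cup A')\le b(A)+b(A')$.
Intersecting a partition of $A\cup A'$ with $A$ and with $A'$ gives the reverse inequality.
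Thus $b$ is finitely additive and dominated by a finite measure, so it is a measure.
Now \eqref{eq:blanket} holds with $m=\beta b$, and Proposition~\ref{prop:uniform} follows as before.

If $\V$ is closed, then $\Pc(\V)$ is weakly compact, and Appendix~\ref{app:minimax} applies word for word.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
We first verify the known clipping formula for $\Pi$.
Given a positive vector $s$, the intermediate value theorem provides $\gamma>0$ such that the numbers
\[
q_j=\min\{\max\{\gamma s_j,\alpha m_j\},\beta m_j\}
\]
sum to $1$. For every $r\in Q_{m,\eps}$,
\[
\KL(r\|s)-\KL(q\|s)=\KL(r\|q)+\sum_j(r_j-q_j)\log\frac{q_j}{\gamma s_j}\ge\KL(r\|q).
\]
Indeed, the logarithm is positive only if $q_j=\alpha m_j\le r_j$, and negative only if $q_j=\beta m_j\ge r_j$.
Hence $\Pi(s)=q$. In particular, rescaling $s$ does not change $\Pi(s)$.

\begin{lemma}\label{lem:clip}
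For positive $s$ and $s'$, both $d_H(\Pi(s),\Pi(s'))$ and $d_H(\Pi(s)/s,\Pi(s')/s')$ are at most $d_H(s,s')$.
\end{lemma}
\begin{proof}
Rescale $s$ and $s'$ so that $\gamma=1$ for both.
Put $z=\log(s/s')$ and $a=\log(\Pi(s)/\Pi(s'))$.
We must show that $\osc(a)$ and $\osc(z-a)$ are at most $\osc(z)$, which is clear if $a=0$.
Clipping is nondecreasing and $1$-Lipschitz in logarithmic coordinates, so $a_j$ lies between $0$ and $z_j$, and therefore so does $z_j-a_j$.
If $a\ne0$, then $a$ takes both signs, because $\Pi(s)$ and $\Pi(s')$ have equal mass.
Then $z$ takes both signs too, and $[\min_j z_j,\max_j z_j]$ contains every $a_j$ and every $z_j-a_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The map $x\mapsto\mu/x$ preserves $d_H$, so $S$ is $c$-Lipschitz for $d_H$.
By Lemma~\ref{lem:clip}, so are $T$ and $\Pi\circ S$.
Taking logarithms identifies the positive rays with the complete normed space $(\R^{k_v}/\R\mathbf{1},\osc)$.
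Banach's fixed point theorem thus gives a unique ray on which $T(v^*)=\rho v^*$ for some $\rho>0$.
In fact $\rho=1$, since
\[
1=\sum_jq^*_j=\rho\sum_jv^*_jS(v^*)_j=\rho\sum_i\mu_i=\rho.
\]
The Lipschitz bounds now give
\[
d_H(v^{(t)},v^*)\le c^t\,d_H(v^{(0)},v^*),\qquad
d_H(q^{(t)},q^*)\le c^{t+1}d_H(v^{(0)},v^*).
\]
Finally, the vector $a=\log(q^{(t)}/q^*)$ has a nonpositive entry, so
$\KL(q^{(t)}\|q^*)\le\max_ja_j\le\osc(a)=d_H(q^{(t)},q^*)$.
\end{proof}

\end{document}
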